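\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsthm,amssymb,amsmath}
\usepackage{microtype}
\usepackage{enumitem}
\setlist{noitemsep,topsep=3pt,parsep=0pt,partopsep=0pt}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}

\title{The Byzantine Resilience of Blockchain Participation Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much malicious participation a blockchain can tolerate when it does not record who did the work. Our setting is a repeated version of the participation game with retraction of Chaidos, Kiayias and Markakis. In every epoch a committee is drawn from $n$ identical users, contributing is costly, and progress needs $k$ contributions. The ledger learns only which of $\ell$ public thresholds between $k$ and $3k$ were reached. An adversary controls a fraction $\phi\le 1/3$ of the users, and does not see the current eligibility or choices of the others. We ask for a mechanism that keeps the chain live and makes contributing an approximate best response for each remaining user, against every such adversary.

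We show that the required horizon or stakes are $\exp(\Theta(\phi^3k/\ell^2))$, up to factors polynomial in $n$ and in the inverse error parameters. The lower bound covers all history-dependent lotteries and payment rules, including slashing. The matching mechanism pays no more than the cost of the assigned work. It keeps the committee size secret, and needs $n\ge 8k$ and $k$ at least logarithmic in $n$ and the inverse errors. Hence, with polynomial parameters and up to logarithmic factors, a ledger that records only progress tolerates $k^{2/3}$ corrupted committee seats and no more. For independent lotteries with public probabilities, the exponent is $\phi^2k/\ell^2$ and the tolerance is $k^{1/2}$. In both cases about $\sqrt{k}$ thresholds, or half of the bits of the tally, are necessary and sufficient for tolerating a constant fraction.
\end{abstract}

\section{Introduction}

Many blockchain protocols, such as Algorand \cite{algorand}, hand the work of each epoch to a randomly selected committee, and advance when at least $k$ of its members contribute. It is attractive to certify this event with a threshold signature \cite{desmedt} or a succinct proof. Such a certificate shows that enough users took part without saying who they were. A selected user can then {\em retract}, i.e., skip her task and still claim the reward.

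Chaidos, Kiayias and Markakis \cite{CKM} modeled this situation as a {\em participation game with retraction}, and asked whether a system can stay viable without the bookkeeping. They showed that suitable rewards support equilibria with many contributors. The reason is that a user is occasionally {\em pivotal}: the threshold is met with her contribution and missed without it. They analyzed a single epoch with rational users, and proposed the repeated game as future work.

A deployed system also has malicious users. When contributions are recorded, a constant fraction of them does no harm to incentives, since everyone can be paid for her own work. When they are not recorded, a new kind of attack becomes possible. The adversary holds a sample of the committee, from which it can estimate how many others will contribute. It can then add or withhold its own contributions so that the total lands far from the threshold. Nobody is pivotal, so a rational user has no reason to work.

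The designer has several possible defenses. She may hide the size of the committee, adapt the lottery over time to expose the attackers, or defer payments until many epochs of evidence have accumulated. We determine, up to constants in the exponent, what all such defenses can achieve.

\subsection{Contribution}
In Section \ref{sec:model} we extend the retraction game to $T$ epochs, with identical users and an adversary that controls a fraction $\phi\le1/3$ of them. The adversary moves without seeing the current eligibility or choices of the others. The ledger records which of $\ell$ public thresholds in $[k,3k]$ were reached, so that $\ell=1$ is the information structure of \cite{CKM}. We call a mechanism {\em robust} if, against every adversary, the chain is live and no single user gains much by retracting. Its {\em size} is the horizon plus the range of a user's payment, measured in units of the cost of one task. We address two questions.
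\begin{quote}
\emph{Q1: How large an adversary can be tolerated by a robust mechanism of polynomial size, if the ledger records only whether progress was made?}
\smallskip

\emph{Q2: How much more must be recorded in order to tolerate a constant fraction of the users?}
\end{quote}

In Section \ref{sec:lower} we prove that every robust mechanism has size at least $\frac{k}{32n}\exp(\Omega(\phi^3k/\ell^2))$. The adversary in the proof does nothing but omit contributions. The main difficulty is that an adaptive lottery might identify the attackers and leave them out. We prevent this by masking the attack with a one-time pad, which makes the mechanism's view essentially independent of who is corrupted.

In Section \ref{sec:upper} we match this bound, up to the constant in the exponent and polynomial factors, when $n\ge8k$ and $k$ is at least logarithmic. The mechanism reimburses a user's costs unless her committees did noticeably worse than those of most other users. It remains robust even if the adversary tells the users everything it sees. We also obtain matching bounds for {\em public} lotteries, where users are selected independently with announced probabilities. Table \ref{tab:overview} gives the resulting answers to Q1 and Q2. Finally, in Section \ref{sec:exact} we consider exact equilibria of the one-epoch game in a large population, against adversaries that send no messages. There we find the precise exponent, which is $(1+O(\phi))\phi^3k/8$.

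The exponent $2/3$ has a simple informal explanation. The adversary holds about $\phi k$ seats, so it can move the tally by $\phi k$. From these seats it can estimate a secret committee size to within about $\sqrt{k/\phi}$. It can avoid the threshold when the first quantity exceeds the second, which happens when $\phi k\gg k^{2/3}$.

\begin{table}[tbp]
\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
Lottery & Exponent of the size & Tolerable $\phi k$ for $\ell=1$ & Thresholds for constant $\phi$\\ \hline
Public & $\Theta(\phi^2k/\ell^2)$ & $\Theta\big(k^{1/2}\log^{1/2}k\big)$ & $\Theta\big(\sqrt{k/\log k}\big)$\\ \hline
Arbitrary & $\Theta(\phi^3k/\ell^2)$ & $\Theta\big(k^{2/3}\log^{1/3}k\big)$ & $\Theta\big(\sqrt{k/\log k}\big)$\\ \hline
\end{tabular}
\caption{Overview of the results. The population $n\ge 8k$ and the inverse errors are polynomial in $k$, and the exponents are up to an additive $O(\log k)$. The last two columns refer to mechanisms whose size is bounded by a sufficiently large fixed polynomial.}\label{tab:overview}
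\end{center}
\end{table}

\subsection{Related work}
Our starting point is \cite{CKM}, whose games are related to threshold public goods \cite{PR84}. Zhang \cite{zhang} optimizes rewards in a variant with upfront costs, in which contributions can be verified and there is no adversary. Amoussou-Guenou et al.\ \cite{ABPT} study a committee of rational and Byzantine members under specific reward rules, and construct an equilibrium in which rational members work because they are pivotal. Bahrani, Neuder and Weinberg \cite{BNW} optimize payments for obtaining one proof from partly adversarial provers. In their model deliveries are observed, and incentives are evaluated when all other provers comply.

The difficulty of motivating a team from its joint output is classical \cite{holmstrom,agency}, as are bounds on the influence of individual players \cite{ANS}. For repeated games with independent noise, Sugaya and Wolitzky \cite{SW} relate the possibility of cooperation to the ratio between the discount rate and the per-capita information in the public signal. In our setting, the same one-bit signal calls for either a polynomial or an exponential horizon, depending on the size of the adversary. We are not aware of an earlier resilience threshold for incentives under anonymous certificates.

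Our solution concept is an approximate, single-deviator form of the robust equilibrium of Abraham et al.\ \cite{ADGH}. Clement et al.\ \cite{BAR} showed that the exact notion cannot be met in certain games with crashes and costly communication. In our model it is easily met when contributions are recorded, so the obstacle we find comes from anonymity. An attacker who undermines a system by being helpful also appears in the lotus-eater attack \cite{lotus}. Our mechanism uses three known ideas: reviewing performance over a long period \cite{radner}, comparing an agent with her peers \cite{holmstrom}, and correlating an outcome with private random bits of hidden bias, as in fingerprinting codes \cite{tardos}.

\section{A model for repeated participation games with faults}
\label{sec:model}

Let $N=\{1,\dots,n\}$ be the set of users and let $k\le n$. In each epoch $t=1,\dots,T$, a committee $C_t\subseteq N$ is selected. We refer to its members as {\em seats}. Each member either contributes, at cost $\beta>0$, or retracts, at no cost. The number of contributions is the {\em tally}. A {\em mechanism} has private random coins $\omega$ and consists of the following.

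\begin{itemize}
\item A public set of {\em thresholds} $K\subseteq\{k,\dots,3k\}$, with $k\in K$ and $|K|\le\ell$. Let $y(s)=|\{\theta\in K:\theta\le s\}|$. If the tally of epoch $t$ is $s$, the ledger stores the {\em record} $Y_t=y(s)$. Progress is made if $Y_t\ge1$.
\item A {\em lottery}, which determines $C_t$ as an arbitrary function of $\omega$ and $Y_1,\dots,Y_{t-1}$. A user is told only whether she belongs to $C_t$. The lottery is {\em public} if it first announces probabilities $q_{1,t},\dots,q_{n,t}$, which may depend on the past, and then selects each user $j$ independently with probability $q_{j,t}$.
\item A {\em payment} $w_i$ for each user, which is an arbitrary function of $\omega$ and $Y_1,\dots,Y_T$. It takes values in an interval of length $W$, and may be negative.
\end{itemize}
The mechanism thus knows all the committees, but it receives no information other than the records. Its {\em size} is $T+W/\beta$. The utility of user $i$ is $w_i$ minus $\beta$ times the number of her contributions. She is {\em obedient} if she contributes whenever selected.

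An {\em adversary} controls a set $B\subseteq N$ of at most $f$ users, where $\phi=f/n\in(0,1/3]$. The set is fixed in advance and is unknown to the mechanism. In epoch $t$ the adversary sees $C_t\cap B$, may send messages to the other users, and decides how many of its seats retract. It is {\em silent} if it sends no messages. The adversary and the users may observe all committees and actions of earlier epochs. Within an epoch, the users outside $B$ send no messages, and their eligibility and choices are private.

\begin{remark}
The retraction game of \cite{CKM} has $T=1$, $K=\{k\}$ and a public lottery, and it pays a fixed reward to every selected user if progress is made. As in their analysis of that game, we take the public benefit of progress to be zero. We also omit the cost of running the software, which contributors and free riders pay alike.
\end{remark}

\subsection{Equilibrium constraints}

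Making progress in all epochs costs at least $\beta kT/n$ per user. We measure the gain from a deviation against this amount.

\begin{definition}
A mechanism is {\em $(\phi,\eps,\eta)$-robust} if the following hold for every adversary, when the users outside $B$ are obedient.
\begin{itemize}
\item[(i)] In each epoch, progress is made with probability at least $1-\eps$.
\item[(ii)] No user $i\notin B$ can raise her expected utility by more than $\eta\beta kT/n$ through a unilateral deviation.
\end{itemize}
It is robust {\em against silent adversaries} if (i) and (ii) hold for every silent adversary.
\end{definition}

As in \cite{ADGH}, obedience has to be nearly optimal for each adversary strategy separately, so the deviation in (ii) may depend on that strategy. If the ledger recorded identities, paying $\beta$ per contribution would satisfy (ii) with $\eta=0$ for every $\phi$.

We will repeatedly use the following Chernoff bound, which carries over to sampling without replacement by \cite[Theorem 4]{hoeffding}.

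\begin{fact}\label{fact:chernoff}
Let $X$ be hypergeometric, or a sum of independent Bernoulli variables, with $\E X\le M$. For $0<s\le M$, we have $\Pr[|X-\E X|\ge s]\le2\exp(-s^2/(3M))$.
\end{fact}

\section{A lower bound for all mechanisms}
\label{sec:lower}

Our first result allows the mechanism to be quite weak. It may fail in half of the epochs, and it may leave users a constant relative gain from deviating.

\begin{theorem}\label{thm:lower}
Let $c=1/6144$. Every mechanism that is $(\phi,\frac12,\frac18)$-robust against silent adversaries satisfies
$$T+\frac W\beta\;\ge\;\frac{k}{32n}\,e^{c\Phi},$$
where $\Phi=\phi^3k/\ell^2$. If its lottery is public, the same holds with $\Phi=\phi^2k/\ell^2$.
\end{theorem}

Let $d=\phi k/(16\ell)$. If $d<1$, then $\Phi<256$ in both cases and the right-hand side is below $1$. We therefore assume $d\ge1$, and set $L=2\lfloor\phi k/4\rfloor$. Since $\phi k\ge16$, we have
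\begin{equation}\label{eq:L}
6\ell d\;\le\;L\;\le\;\phi k/2 .
\end{equation}

\paragraph{The adversary.} It is specified by a set $B$ of size $f$ and a {\em schedule} $u\in\{1,\dots,L\}^T$. Write $J_t=|C_t|$ and $b_t=|C_t\cap B|$. In epoch $t$ the adversary forms an estimate $x_t$ of $J_t$. For the general bound it uses $x_t=b_t/\phi$, and for the bound on public lotteries it uses $x_t=\sum_jq_{j,t}$. It defines the {\em margin} of each option $z\in\{0,\dots,L-1\}$ as
$$\min_{\theta\in K}|x_t-z-\theta|,$$
and sorts the options by decreasing margin, breaking ties by value. Let $Z_t$ be the option in position $u_t$. The adversary retracts on $\min\{Z_t,b_t\}$ of its seats.

We call epoch $t$ {\em quiet} if $u_t\le L/2$. Each threshold is responsible for at most $2d+1\le3d$ options of margin below $d$. By \eqref{eq:L} there are at most $L/2$ such options in total. Hence
\begin{equation}\label{eq:quiet}
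|x_t-Z_t-\theta|\ge d\qquad\text{for every quiet epoch $t$ and every }\theta\in K .
\end{equation}

\paragraph{The runs.} Choose $B$ and $u$ uniformly at random, independently of each other and of $\omega$. We compare the following runs, all with the same $(\omega,B,u)$.
\begin{itemize}
\item In the {\em obedient run}, all users outside $B$ are obedient.
\item In the {\em deviating run of $i\notin B$}, user $i$ retracts in the quiet epochs and is otherwise obedient.
\item In the {\em auxiliary run}, the record is defined to be $Y_t=y(J_t-Z_t)$, even if $Z_t>b_t$.
\end{itemize}
An epoch of the auxiliary run is {\em bad} if
$$\text{(a) } J_t\ge k\text{ and }b_t<L,\qquad\text{or}\qquad\text{(b) } J_t\le4k\text{ and }|x_t-J_t|\ge d .$$
Let $F$ be the event that some epoch is bad.

\begin{proof}[{\bf Proof of Theorem \ref{thm:lower}}]
For $i\notin B$, let $Q_i$ be the number of quiet epochs in which $i$ is selected in the obedient run. Let $G_i$ be her utility in her deviating run minus her utility in the obedient run. Outside $F$, the two runs have the same committees and payments by Lemma \ref{lem:couple} below, so $G_i=\beta Q_i$. On $F$, her payment drops by at most $W$. Moreover, she contributes at least $Q_i$ times in the obedient run and at most $T$ times in the deviating run. Therefore
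\begin{equation}\label{eq:gain}
G_i\;\ge\;\beta Q_i-(W+\beta T)\ind_F .
\end{equation}

In the obedient run, $u_t$ is independent of $(B,C_t)$, so $\E\sum_{i\notin B}Q_i=\frac12\sum_t\E|C_t\setminus B|$. Fix $B$, $u$ and $t$, and modify the adversary so that all its seats retract in epoch $t$. This does not affect $C_t$, so condition (i) gives $\Pr[|C_t\setminus B|\ge k]\ge\frac12$. It follows that $\E\sum_{i\notin B}Q_i\ge kT/4$.

For every fixed $(B,u)$, condition (ii) bounds the expectation of $\sum_{i\notin B}G_i$ by $\beta kT/8$. Summing \eqref{eq:gain} over $i\notin B$ and averaging over $(B,u)$, we get
$$\frac{\beta kT}8\;\ge\;\frac{\beta kT}4-n(W+\beta T)\Pr[F].$$
By Lemma \ref{lem:bad} below, $\Pr[F]\le4Te^{-c\Phi}$. Rearranging gives the theorem.
\end{proof}

\subsection{Supporting lemmas for Theorem \ref{thm:lower}}

The first lemma is where the schedule acts as a one-time pad.

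\begin{lemma}\label{lem:bad}
In the auxiliary run, $(C_1,\dots,C_T)$ is independent of $B$, and $\Pr[F]\le4Te^{-c\Phi}$.
\end{lemma}
\begin{proof}
Condition on $\omega$, $B$ and $u_1,\dots,u_{t-1}$. This fixes $Z_1,\dots,Z_{t-1}$, as well as $C_t$ and the ordering of the options in epoch $t$. Since $u_t$ is uniform, $Z_t$ is uniform on $\{0,\dots,L-1\}$. By induction, $(Z_1,\dots,Z_T)$ is independent of $(\omega,B)$. The committees of the auxiliary run are functions of $\omega$ and $Z_1,\dots,Z_T$, so they are independent of $B$.

Consequently, given $C_t$, the number $b_t$ is hypergeometric with mean $\phi J_t$. Event (a) implies $b_t\le\phi J_t/2$ with $J_t\ge k$. By Fact \ref{fact:chernoff}, it has probability at most $2e^{-\phi k/12}\le2e^{-c\Phi}$.

If $x_t=b_t/\phi$, event (b) says that $|b_t-\phi J_t|\ge\phi d$ and $J_t\le4k$. Using $M=4\phi k$, its probability is at most
$$2\exp\Big(-\frac{\phi d^2}{12k}\Big)=2\exp\Big(-\frac{\phi^3k}{3072\,\ell^2}\Big).$$
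For a public lottery, given the past and the announced probabilities, $J_t$ is a sum of independent Bernoulli variables with mean $x_t$. If $x_t\le8k$, then (b) has probability at most $2\exp(-d^2/(24k))=2\exp(-\phi^2k/(6144\,\ell^2))$. If $x_t>8k$, then (b) implies $J_t\le x_t/2$, which has probability at most $2e^{-2k/3}$. In all cases the bound is at most $2e^{-c\Phi}$, and a union bound over the epochs completes the proof.
\end{proof}

\begin{lemma}\label{lem:couple}
Outside $F$, the obedient run and all deviating runs have the same committees, records and payments as the auxiliary run.
\end{lemma}
\begin{proof}
Suppose that the runs have the same records before epoch $t$. Then they have the same $C_t$, $x_t$ and $Z_t$. If $J_t<k$, the record is $0$ in all of them. Otherwise $b_t\ge L>Z_t$, since (a) does not occur, and the tally of the obedient run is $J_t-Z_t$.

The tally of a deviating run is the same, except that it may be smaller by one in a quiet epoch. This changes the record only if $J_t-Z_t=\theta$ for some $\theta\in K$. In that case $J_t\le3k+L\le4k$, and \eqref{eq:quiet} gives $|x_t-J_t|=|x_t-Z_t-\theta|\ge d$. This is event (b), a contradiction. So the records agree in every epoch. The payments agree as well, since they depend only on $\omega$ and the records.
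\end{proof}

\begin{remark}
The schedule is needed only against lotteries that react to the records. For any other lottery the committees are automatically independent of $B$, and the same proof works with $u_t=1$ for all $t$. The deviation is then to retract always, and the adversary's rule may be known to the designer.
\end{remark}

\subsection{The failure probability with a single threshold}

With $\ell=1$ there is a second limitation, which applies to much smaller adversaries. A mechanism of polynomial size cannot have a negligible failure probability.

\begin{proposition}\label{prop:eps}
Let $K=\{k\}$, $\phi k\ge1$ and $0<\eps\le\frac12$. Every mechanism that is $(\phi,\eps,\frac18)$-robust against silent adversaries has $W\ge3\beta/(16\eps)$.
\end{proposition}
\begin{proof}
Consider the run in which all $n$ users are obedient. An adversary with a uniformly random set $B$ of size $f$ can be obedient before epoch $t$ and retract on all its seats in epoch $t$. If $|C_t|=k$, this prevents progress with probability at least $1-(1-\phi)^k\ge\frac12$. Hence $\Pr[|C_t|=k]\le2\eps$. Also $\E|C_t|\ge k/2$, by condition (i).

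Now take $B=\emptyset$ and let user $i$ always retract. She saves all her costs, and her payment is unchanged unless she sits on a committee of size exactly $k$ in the obedient run. Summing condition (ii) over the users gives $\beta kT/8\ge\beta kT/2-2\eps WkT$, as required.
\end{proof}

\section{A matching mechanism}
\label{sec:upper}

We now show that the exponents of Theorem \ref{thm:lower} are of the right order. Moreover, whenever the horizon is long enough, dropping the bookkeeping requires no extra expenditure, since one may take $r=\beta$ below. Throughout this section, $\kappa=\ln(n/(\eps\eta))$ and the constants in $O(\cdot)$ are absolute.

\begin{theorem}\label{thm:upper}
Let $\eps,\eta\in(0,\frac12]$, $n\ge8k$, $k\ge1000\kappa$, $\ell\ge1$ and $r\in[\beta,2\beta]$. There is a $(\phi,\eps,\eta)$-robust mechanism with at most $\ell$ thresholds, committees of size at most $4k$, and
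$$T\;\le\;\Big(\frac n{\eps\eta}\Big)^{O(1)}e^{O(\Phi)},\qquad \Phi=\phi^3k/\ell^2 .$$
It pays each user either $r$ for each of her seats or nothing. When the users outside $B$ are obedient, each of them is paid with probability at least $1-\eta$. If $\ell\ge2$, each epoch fails with probability at most $2e^{-\phi k/12}$, for any choice of $\eps$.

Except for the last sentence, the same holds for a public lottery, with $\Phi=\phi^2k/\ell^2$ and expected committee size at most $4k$.
\end{theorem}

We first normalize the parameters. Robustness for some $\phi$ implies robustness for all smaller values, so we may assume
\begin{equation}\label{eq:normal}
\phi^2k\ge64\kappa,\qquad\text{and hence}\qquad\phi k\ge192\kappa .
\end{equation}
Indeed, if this fails, we raise $\phi$ to the smallest multiple of $1/n$ for which it holds. The new value is at most $9\sqrt{\kappa/k}\le1/3$. It gives $\Phi\le81\kappa$, so $e^{O(\Phi)}$ is absorbed by the polynomial factor. We may also assume $\ell\le\phi k$. Otherwise we use only $\lfloor\phi k\rfloor\ge2$ thresholds, for which $\Phi\le1$.

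\paragraph{Thresholds.} Let
$$\Delta=\Big\lceil\frac{3\phi k}{\max\{1,\ell-1\}}\Big\rceil,\qquad K=\{k,k+\Delta,\dots,k+(\ell-1)\Delta\},\qquad m=k+\ell\Delta .$$
From $\ell\le\phi k$ and $\phi\le1/3$ we obtain
\begin{equation}\label{eq:params}
\Delta\le\min\{7\phi k/\ell,\;k+1\},\qquad k+3\phi k\le m\le4k,\qquad\max K=m-\Delta\le3k .
\end{equation}
If $\ell\ge2$, then also $m-\Delta\ge k+3\phi k$. Since $(1-\phi)(1+3\phi)\ge1+\phi$, we have
\begin{equation}\label{eq:slack}
(1-\phi)J\ge k+\phi k\qquad\text{for all }J\ge k+3\phi k .
\end{equation}

\paragraph{Lotteries.} The committees of different epochs are independent and identically distributed.
\begin{itemize}
\item The {\em secret-size lottery} draws a size $J$ without revealing it, and then a uniformly random committee of that size. With probability $1-\eps/2$ we set $J=m$. Otherwise $J$ is uniform on $\{m-\Delta,\dots,m-1\}$.
\item The {\em public lottery} selects every user independently with probability $q=m/n\le1/2$.
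\end{itemize}

\paragraph{Payments.} The {\em score} of user $i$ is $S_i=\sum_t\ind[i\in C_t]\,Y_t$. For $\ell=1$, this is the number of successful epochs in which she was selected. She is {\em cleared} if at most $f$ users $j$ have $S_j>S_i+\Gamma$, where the tolerance $\Gamma$ is chosen below. A cleared user receives $r$ for each of her seats, and any other user receives nothing.

\medskip
In the analysis we may assume $|B|=f$. Otherwise we add to $B$ some users, other than the one whose incentives we examine, and let them behave obediently. For a {\em view} $D\subseteq B$, a number $z\in\{0,\dots,|D|\}$ and distinct users $i,j\notin B$, define
$$\pi(D,z)=\Pr\big[\,j\in C,\ i\notin C,\ |C|-z\in K\ \big|\ C\cap B=D\,\big],$$
where $C$ is drawn from the lottery. By symmetry, this does not depend on $i$ and $j$. The key fact, proved in Section \ref{sec:pivot}, is that the adversary can rarely make this probability small.

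\begin{lemma}\label{lem:pivot}
For each of the two lotteries there are a set of {\em typical} views and a number $\pi_0\ge(\eps\eta/n)^{O(1)}e^{-O(\Phi)}$ such that
\begin{itemize}
\item[(i)] the view $C\cap B$ is typical with probability at least $1-\eta/n$;
\item[(ii)] $\pi(D,z)\ge\pi_0$ for every typical $D$ and every $z\in\{0,\dots,|D|\}$.
\end{itemize}
\end{lemma}

\begin{proof}[{\bf Proof of Theorem \ref{thm:upper}}]
We set
$$T=\Big\lceil512\Big(\frac n{\pi_0\eta}\Big)^2\ln\frac{12n^2}\eta\Big\rceil,\qquad\Gamma=\frac{\pi_0\eta kT}{8n}.$$
By Lemma \ref{lem:pivot}, $T$ satisfies the stated bound.

\emph{Liveness.} Consider the secret-size lottery, with $J\ge k+3\phi k$. A failure requires $|C\cap B|>J-k$, and $J-k\ge\phi J+\phi k$ by \eqref{eq:slack}. By Fact \ref{fact:chernoff} with $M=4\phi k$, this has probability at most $2e^{-\phi k/12}\le\eps/2$. Sizes below $k+3\phi k$ have probability at most $\eps/2$, and they never occur if $\ell\ge2$. For the public lottery, $|C\setminus B|$ is binomial with mean in $[k+\phi k,4k]$. It is below $k$ with probability at most $2e^{-\phi^2k/12}\le\eps$.

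\emph{Comparing two scores.} Fix an adversary and an arbitrary strategy of a user $i\notin B$. Let $D_t=C_t\cap B$, and let $z_t$ be the number of seats on which the adversary retracts. Let $a_t=1$ if $i$ would contribute when selected in epoch $t$, and $a_t=0$ otherwise. This plan depends only on the past, the adversary's messages and her own coins. Let $\mathcal F_t$ consist of the past together with $D_t$, $z_t$, the messages and $a_t$. Given $\mathcal F_t$, the committee $C_t$ is distributed as $C$ given $C\cap B=D_t$.

For $j\notin B\cup\{i\}$, the increment of $S_j-S_i$ in epoch $t$ is $X_t=(\ind[j\in C_t]-\ind[i\in C_t])Y_t$. It is zero unless exactly one of the two users is selected. Pair each committee $C$ that contains $j$ but not $i$ with the equally likely committee in which $i$ replaces $j$. The two values of $X_t$ add up to
$$y(|C|-z_t)-y(|C|-z_t-1+a_t)=(1-a_t)\,\ind[\,|C|-z_t\in K\,].$$
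Hence $\E[X_t\mid\mathcal F_t]=(1-a_t)\pi(D_t,z_t)$. Let $P=\sum_t(1-a_t)\pi(D_t,z_t)$. Then $S_j-S_i-P$ is a sum of $T$ martingale differences, each at most $\ell+1\le2k$ in absolute value. By Azuma's inequality,
$$\Pr\big[|S_j-S_i-P|>\Gamma\big]\le2\exp\Big(-\frac{\Gamma^2}{8k^2T}\Big)\le\frac\eta{6n^2}.$$
Let $H$ be the event that $|S_j-S_i-P|\le\Gamma$ for all $j\notin B\cup\{i\}$. It fails with probability at most $\eta/(6n)$.

\emph{Incentives.} Let $A$ be the number of seats of $i$. Its distribution does not depend on anyone's strategy. If $i$ is obedient, then $P=0$. On $H$, only members of $B$ can then exceed her score by more than $\Gamma$, so she is cleared. Her expected utility is therefore at least
\begin{equation}\label{eq:obedient}
(r-\beta)\E A-rT\cdot\frac\eta{6n}.
\end{equation}

Now let her strategy be arbitrary, and let $R$ be the number of seats on which she retracts. Her utility is $(r-\beta)A+\beta R$ if she is cleared, and at most $0\le(r-\beta)A$ otherwise. Suppose that she is cleared and $H$ holds. As $n-f-1>f$, some $j\notin B\cup\{i\}$ has $S_j-S_i\le\Gamma$, and so $P\le2\Gamma$. By Lemma \ref{lem:pivot}(ii), there are at most $2\Gamma/\pi_0=\eta kT/(4n)$ epochs with a typical view and $a_t=0$. By Lemma \ref{lem:pivot}(i), the expected number of epochs with an atypical view is at most $\eta T/n$. Outside $H$ we use $R\le T$. Thus her expected utility is at most
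$$(r-\beta)\E A+\frac{\eta\beta T}n\Big(\frac k4+1+\frac16\Big).$$
Since $r\le2\beta$, this exceeds \eqref{eq:obedient} by at most $\frac{\eta\beta T}n(\frac k4+\frac32)\le\eta\beta kT/n$.
\end{proof}

The mechanism has size at most $3T$. Combining Theorems \ref{thm:lower} and \ref{thm:upper} therefore gives the characterization behind Table \ref{tab:overview}.

\begin{corollary}[Characterization]\label{cor:main}
Let $k\to\infty$. Suppose that $n\ge8k$, $1/\eps\ge2$ and $1/\eta\ge8$ are bounded by polynomials in $k$, and let $\phi\le1/3$ and $\ell$ depend arbitrarily on $k$.
\begin{itemize}
\item $(\phi,\eps,\eta)$-robust mechanisms of polynomial size exist if and only if $\phi^3k/\ell^2=O(\log k)$.
\item Such mechanisms with a public lottery exist if and only if $\phi^2k/\ell^2=O(\log k)$.
\end{itemize}
Both statements remain true if only silent adversaries are considered.
\end{corollary}

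\subsection{Proof of Lemma \ref{lem:pivot}}
\label{sec:pivot}

We treat the secret-size lottery here, and the public lottery in Appendix \ref{app:public}. Let $\sigma=\sqrt{12\phi k\kappa}$. By \eqref{eq:normal}, $\sigma\le\phi k/4$. Call a view $D$ with $b=|D|$ typical if
$$\phi(m-\Delta)-\sigma\;\le\;b\;\le\;\phi m+\sigma .$$
For each possible size $J$, Fact \ref{fact:chernoff} with $M=4\phi k$ shows that $|b-\phi J|\le\sigma$ except with probability $2e^{-\kappa}\le\eta/n$. This proves (i). For (ii), fix a typical $D$ and some $z\le b$.

\paragraph{Some size puts the tally on a threshold.} By \eqref{eq:slack}, $z\le b<\phi m+\phi k\le m-k$. So $m-1-z$ lies in $[k,m-1]$. The largest threshold $\theta\le m-1-z$ then satisfies $\theta>m-1-z-\Delta$. Hence $J^*=\theta+z$ lies in $\{m-\Delta,\dots,m-1\}$, and has prior probability $\eps/(2\Delta)$.

\paragraph{The view does not rule out this size.} For $J\in[m-\Delta,m]$, write $b=\phi J+\xi$. Typicality and \eqref{eq:params} give
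$$|\xi|\;\le\;\Xi:=\phi\Delta+\sigma\;\le\;\frac{5k}{12}+\frac13 .$$
In particular $b<J\le4k<n-f$. The probability of the view $D$ given the size $J$ is thus positive, and equals $g(J)=\binom{n-f}{J-b}\big/\binom nJ$. For $J<m$,
$$\frac{g(J+1)}{g(J)}=\frac{1-\frac{f-b}{n-J}}{1-\frac b{J+1}}=\frac{1+\gamma_1}{1+\gamma_2},\qquad\gamma_1=\frac\xi{(1-\phi)(n-J)},\qquad\gamma_2=\frac{\phi-\xi}{(1-\phi)(J+1)} .$$
Both $n-J$ and $J+1$ are at least $k$, and $\phi\le\Xi$. Therefore
$$|\gamma_1|,|\gamma_2|\;\le\;\frac{3(\Xi+\phi)}{2k}\;\le\;\min\Big\{\frac34,\frac{3\Xi}k\Big\}.$$
Since $|\ln(1+\gamma)|\le2|\gamma|$ for $|\gamma|\le3/4$, consecutive values of $\ln g$ differ by at most $12\Xi/k$. So any two values of $g$ on $[m-\Delta,m]$ are within a factor $\exp(12\Delta\Xi/k)$ of each other. By Bayes' rule,
$$\Pr\big[\,|C|=J^*\ \big|\ C\cap B=D\,\big]\;\ge\;\frac\eps{2\Delta}\exp(-12\Delta\Xi/k).$$
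Using the inequality of arithmetic and geometric means, and then \eqref{eq:params}, we have
$$\frac{\Delta\Xi}k=\frac{\phi\Delta^2}k+\sqrt{12\kappa\cdot\frac{\phi\Delta^2}k}\;\le\;\frac32\cdot\frac{\phi\Delta^2}k+6\kappa\;=\;O\Big(\frac{\phi^3k}{\ell^2}+\kappa\Big).$$

Finally, given $D$ and $J^*$, the set $C\setminus B$ is a uniform subset of size $s=J^*-b$ of the $h=n-f$ users outside $B$, where $1\le s<h$. It contains $j$ and not $i$ with probability $\frac{s(h-s)}{h(h-1)}\ge\frac1n$. So we may take $\pi_0=\frac\eps{2\Delta n}\exp(-12\Delta\Xi/k)$, which has the required form. \qed

\section{Exact equilibria in a single epoch}
\label{sec:exact}

We now return to the one-epoch game with $K=\{k\}$, and require obedience to be an exact best response. Here the exponent can be determined precisely. In this section payments are non-negative and adversaries are silent. The {\em overhead} of a mechanism is its expected total payment divided by $\beta\,\E|C_1|$, when all $n$ users are obedient. Let $\rho_n$ be the infimum of the overhead over mechanisms that are $(\phi,\eps,0)$-robust against silent adversaries. We fix a rational $\phi$, and let $n$ grow through values for which $\phi n$ is an integer.

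For integers $0\le z\le b<k$, define
$$p(b,z)=\binom{k-1+z}b\phi^b(1-\phi)^{k-1+z-b},\qquad\Psi=\sum_{b=0}^{k-1}\min\{p(b,0),\,p(b,b)\}.$$
Writing $\KL$ for the binary relative entropy, let
$$I_0(x)=\KL(x\,\|\,\phi),\qquad I_1(x)=(1+x)\,\KL\Big(\frac x{1+x}\,\Big\|\,\phi\Big),\qquad I(\phi)=\min_{x\in[0,1]}\max\{I_0(x),I_1(x)\}.$$

\begin{theorem}\label{thm:exact}
If $4e^{-k/18}\le\eps\le\frac12$, then
$$\frac1\Psi\;\le\;\liminf_{n\to\infty}\rho_n\;\le\;\limsup_{n\to\infty}\rho_n\;\le\;\frac{4k}{\eps\Psi}.$$
The upper bound is achieved by paying a fixed reward to every selected user if progress is made. For fixed $\phi$ we have $\ln(1/\Psi)=kI(\phi)+O(\log k)$, and as $\phi\to0$ we have $I(\phi)=(1+O(\phi))\phi^3/8$.
\end{theorem}

\begin{proof}
Fix a user $i\notin B$, with $|B|=f$. Let $p_n(b,z)$ be the probability that a uniform subset of $N\setminus\{i\}$ of size $k-1+z$ contains exactly $b$ members of $B$. Then $p_n(b,z)\to p(b,z)$. If $i\in C$ and the adversary retracts on $z$ seats, then $i$ is pivotal exactly when $|C|=k+z$.

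\emph{Lower bound.} Let $B$ be a uniform subset of $N\setminus\{i\}$ of size $f$. When the adversary holds $b<k$ seats, it retracts on $z(b)\in\{0,b\}$ of them, choosing the value that minimizes $p_n(b,z)$. When $b\ge k$, it retracts on none, and $i$ cannot be pivotal. For every fixed committee containing $i$, she is pivotal with probability
$$\sum_{b<k:\ z(b)=|C|-k}p_n(b,z(b))\;\le\;\Psi_n:=\sum_{b<k}\min\{p_n(b,0),p_n(b,b)\}.$$
Retracting costs her at most her payment in the pivotal event. That event requires $|C|\ge k$, so this payment equals the one she receives when all users are obedient. Denote the latter by $w_i^\circ$. Averaging condition (ii) over $B$ gives $\beta\Pr[i\in C]\le\Psi_n\E w_i^\circ$. Summing over $i$ yields $\rho_n\ge1/\Psi_n$, and $\Psi_n\to\Psi$.

\emph{Upper bound.} Draw a uniform committee of secret size $J$. With probability $1-\eps/2$ set $J=2k$, and otherwise let $J$ be uniform on $\{k,\dots,2k-1\}$. By Fact \ref{fact:chernoff}, an epoch with $J=2k$ fails with probability at most $2e^{-k/18}\le\eps/2$, so condition (i) holds.

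For condition (ii) it suffices to consider $|B|=f$ and a deterministic adversary, which retracts on $z(D)$ seats given the view $D$. The probability that $i$ is selected and pivotal is at least
$$\sum_{D\subseteq B,\,|D|<k}\frac\eps{2k}\cdot\frac kn\cdot\frac{p_n(|D|,z(D))}{\binom f{|D|}}\;\ge\;\frac\eps{2n}\Psi_n',\qquad\Psi'_n:=\sum_{b<k}\ \min_{0\le z\le b}p_n(b,z).$$
As $\Pr[i\in C]\le2k/n$, the reward $r=4k\beta/(\eps\Psi_n')$ makes contributing a best response. The overhead is $r/\beta$. The ratio $p(b,z+1)/p(b,z)=(1-\phi)(k+z)/(k+z-b)$ is non-increasing in $z$. Hence $p(b,\cdot)$ attains its minimum at $z=0$ or $z=b$, and $\Psi_n'\to\Psi$.

\emph{Asymptotics.} For fixed $\phi$, Stirling's formula gives $\ln p(b,0)=-kI_0(b/k)+O(\log k)$ and $\ln p(b,b)=-kI_1(b/k)+O(\log k)$, uniformly in $b<k$. The functions $I_0$ and $I_1$ are convex, and attain their minimum value $0$ at $\phi$ and $\phi/(1-\phi)$ respectively. The minimum defining $I(\phi)$ is therefore attained between these two points, where both functions are smooth. Comparing $\Psi$ with its largest term gives $\ln(1/\Psi)=kI(\phi)+O(\log k)$.

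The interval between the two points has length $\phi^2/(1-\phi)$. On it, $I_0''(x)=\frac1{x(1-x)}$ and $I_1''(x)=\frac1{x(1+x)}$ are both $(1+O(\phi))/\phi$. Every point of the interval is at least half its length away from one of the endpoints, with equality at the midpoint. Thus $I(\phi)=(1+O(\phi))\frac1{2\phi}(\phi^2/2)^2=(1+O(\phi))\phi^3/8$.
\end{proof}

\begin{example}
Let $\phi=1/3$. At $x=0.395$ we have $I_0(x)\approx0.0083$ and $I_1(x)\approx0.0081$, so $I(1/3)\approx0.008$. The exponent $kI(1/3)$ is about $1$ for $k=128$, and about $40$ for $k=5000$. The barrier is thus mild for small committees and prohibitive for committees in the thousands.
\end{example}

\section{Conclusions and future research}

With polynomial parameters, a ledger that records only progress can keep its rational users working against about $k^{2/3}$ corrupted seats. Within this range it need not pay more than the cost of the work. Beyond it, no lottery or payment rule of polynomial size is robust, and tolerating a constant fraction takes about $\sqrt k$ thresholds. The constants and polynomial factors in Theorems \ref{thm:lower} and \ref{thm:upper} are not optimized, and the secret-size lottery is treated as an ideal service. Several questions remain.

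\begin{enumerate}
\item Theorem \ref{thm:upper} gives an approximate equilibrium with respect to single users of equal stake. Exact equilibria of the repeated game, coalitions and unequal stakes are not covered.
\item Our lower bound applies to any adversary with more information, but our mechanism relies on the privacy of the current epoch. What can be achieved if the adversary sees the running tally before it acts?
\item Against adaptive lotteries, the lower bound uses a schedule that users may know and the mechanism does not. If the designer and the users share a prior over adversaries, tracing the attackers might allow a higher resilience.
\item We considered records that depend only on the tally, through thresholds known in advance. Certificates that reveal a sample of the signers, or whose thresholds are chosen after contributions are fixed, fall outside the lower bound and are natural candidates for avoiding it.
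\end{enumerate}

\appendix

\section{Missing proofs from Section \ref{sec:upper}}

\subsection{Proof of Lemma \ref{lem:pivot} for the public lottery}
\label{app:public}

Let $\sigma=\sqrt{12\phi k\kappa}\le\phi k/4$ as before, and call a view $D$ typical if $b=|D|\le\phi m+\sigma$. The number $b$ is binomial with mean $\phi m\le4\phi k$, so (i) follows from Fact \ref{fact:chernoff}.

For (ii), fix a typical $D$ and some $z\le b$. The set $C\setminus B$ is independent of $D$, and it contains $j$ but not $i$ with probability $q(1-q)\ge1/(2n)$. Given this event, $|C|-z=X+1+b-z$, where $X$ is binomial with parameters $h=n-f-2$ and $q$. By \eqref{eq:slack}, its mean $\mu=(1-\phi)m-2q$ is at least $k+\phi k-1$.

The number $\nu=\mu+1+b-z$ lies in $[k,m+\sigma+1]$. Let $\theta$ be the largest threshold not exceeding $\nu$. Then $0\le\nu-\theta\le\Delta+\sigma+1$. We have $|C|-z=\theta$ exactly when $X$ equals the integer $s=\theta-1-b+z=\mu-(\nu-\theta)$. Here $s\le\mu\le h$, and by \eqref{eq:params} and \eqref{eq:normal},
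$$s\;\ge\;(k+\phi k-1)-(k+1)-\phi k/4-1\;\ge\;0 .$$
We use the standard estimate $\Pr[X=s]\ge\frac1{h+1}\exp(-h\,\KL(s/h\,\|\,q))$, valid for $0\le s\le h$ \cite[Theorem 11.1.4]{CT}, together with $\KL(x\,\|\,q)\le(x-q)^2/(q(1-q))$. Since $\mu(1-q)\ge k/2$, these give
$$\Pr[X=s]\;\ge\;\frac1n\exp\Big(-\frac{(\mu-s)^2}{\mu(1-q)}\Big)\;\ge\;\frac1n\exp\Big(-\frac{2(\Delta+\sigma+1)^2}k\Big).$$
By \eqref{eq:params} and the choice of $\sigma$, we have $(\Delta+\sigma+1)^2/k=O(\phi^2k/\ell^2+\kappa)$. So $\pi_0=\frac1{2n^2}\exp(-2(\Delta+\sigma+1)^2/k)$ has the required form. \qed

\end{document}
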